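# The Attouch–Théra Duality Principle and an Elementary Proof of the Sum Theorem in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

Attouch and Théra proved a duality principle for inclusions governed by a sum of two operators. They deduced that the sum of two maximal monotone operators on $\mathbb R^n$ is maximal monotone when the cone generated by the difference of their domains is a subspace. We prove the principle in full, but our proof is not essentially simpler than the known ones, which already amount to unfolding definitions. We do simplify the proof of the sum theorem, which we derive from a single system of linear inequalities. The only result quoted is that a sublinear function dominates a linear form. With a Baire argument, the method extends to reflexive Banach spaces when the subspace is closed.

*Keywords:* Attouch–Théra duality, maximal monotone operator, sum theorem, Hahn–Banach theorem.

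*2020 Mathematics Subject Classification:* 47H05, 46A22.

## 1. Introduction

To solve an inclusion

$$Ax+Bx\ni f \tag{1.1}$$

is to find a point $x$ together with a splitting $f=y+(f-y)$ such that $y\in Ax$ and $f-y\in Bx$. Keeping $y$ as the unknown instead of $x$ gives a dual inclusion. This is the main theorem of Attouch and Théra [2, Theorem 3.1], preceded for variational inequalities by Mosco [10].

We prove that theorem at full strength in section 3.1, by projecting one set onto its two coordinates. **For the principle itself, we fall short of a proof simpler than the simplest known one.** The set in question is the extended solution set of Eckstein and Svaiter [6]. The projection argument appears, for monotone operators, in Bauschke, Boţ, Hare and Moursi [3, Propositions 2.4 and 3.1]. Like the original proof, it uses only definitions, and we see no step left to remove.

Our contribution concerns the other theorem singled out in the introduction of [2], whose proof there is substantial. By [2, Theorem 4.5], the sum of two maximal monotone operators $A,B$ on $\mathbb R^n$ is maximal monotone if $\overline{D(A)}\cap\overline{D(B)}\neq\emptyset$ and

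$$\bigcup_{\lambda\ge0}\lambda\big(D(A)-D(B)\big)\ \text{ is a closed linear subspace.} \tag{1.2}$$

The proof in [2] combines the duality principle with four other results:

- Minty's surjectivity theorem [9];
- the sum theorem in the case where one operator is continuous and everywhere defined;
- the Brézis–Haraux range theorem;
- an existence theorem of Attouch, Chbani and Moudafi.

In reflexive spaces, the sum theorem is due to Rockafellar [11] under an interiority condition, and to Attouch, Riahi and Théra [1] under (1.2). Its proof has been shortened several times. Simons [12, 13] removed renorming and fixed point arguments by means of a minimax theorem. Simons and Zălinescu [14] apply a bivariate Attouch–Brézis theorem to the Fitzpatrick functions [7] of $A$ and $B$, and then use a maximality criterion which itself rests on Fenchel duality. Voisei [15] gives a short proof under the interiority condition. The argument closest to ours is Borwein's [4]. It applies convex duality to a Fitzpatrick function on a product space, assuming that $D(A)-D(B)$ generates the whole space as a convex cone.

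The proof in section 4.1 belongs to this family, but it works directly with the points of the two graphs. It needs no Fitzpatrick function, conjugate, duality theorem, subdifferential calculus or approximation, and it does not assume Minty's theorem. We write down a system of linear inequalities whose unknown is the primal-dual pair $(x,y)$, and check its consistency by completing a square. The case where (1.2) is a proper subspace requires no extra step. Section 4.2 extends the argument to reflexive spaces.

The ingredients are known and are credited where they appear. What we offer is the short route through them.

## 2. Preliminaries and notation

Let $X,Y$ be linear spaces. An operator $A:X\rightrightarrows Y$ has graph $\operatorname{graph}A=\{(x,y)\mid y\in Ax\}$, domain $D(A)=\{x\mid Ax\ne\emptyset\}$ and inverse $A^{-1}y=\{x\mid y\in Ax\}$. Sums and differences of sets are taken elementwise, and $BA^{-1}y=\bigcup_{x\in A^{-1}y}Bx$.

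Now let $X$ be a real Banach space with dual $X^*$. We identify $\mathbb R^n$ with its dual. A pair $(u,u^*)$ is *monotonically related* to $T:X\rightrightarrows X^*$ if

$$\langle a-u,a^*-u^*\rangle\ge0\qquad\text{for all }(a,a^*)\in\operatorname{graph}T.$$

The operator $T$ is *monotone* if every pair in its graph has this property. It is *maximal monotone* if, in addition, no other pair has it; its graph is then nonempty. A sum of monotone operators is monotone.

We write $\operatorname{cone}E$ for the set of finite linear combinations of elements of $E$ with nonnegative coefficients. Our qualification condition is

$$L:=\operatorname{cone}\big(D(A)-D(B)\big)\ \text{ is a closed linear subspace.} \tag{CQ}$$

It follows from (1.2), since the union in (1.2) equals $L$ whenever that union is a subspace.

Given weights $t_i\ge0$ with sum $1$, a bar denotes the mean: $\bar a=\sum_i t_ia_i$. Until section 4.2, only finitely many weights are nonzero.

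The first lemma is classical. Simons [13] uses it systematically to convexify monotone graphs.

**Lemma 2.1.** *If $T$ is monotone and $(a_i,a_i^*)\in\operatorname{graph}T$, then $\sum_i t_i\langle a_i,a_i^*\rangle\ge\langle\bar a,\bar a^*\rangle$.*

**Proof.** The difference of the two sides is $\frac12\sum_{i,j}t_it_j\langle a_i-a_j,a_i^*-a_j^*\rangle$. □

The second is a standard form of the Hahn–Banach theorem, in the tradition of Mazur and Orlicz [8].

**Lemma 2.2.** *Let $V$ be a real linear space and let $(v_i,r_i)$ be a family in $V\times\mathbb R$ such that*

(i) $\operatorname{cone}\{v_i\}=V$;

(ii) *for every choice of weights, $\bar v=0$ implies $\bar r\ge0$.*

*Then some linear form $\ell$ on $V$ satisfies $\ell(v_i)\le r_i$ for all $i$.*

**Proof.** Using finite sums, set

$$p(v)=\inf\Big\{\sum t_ir_i\ \Big|\ t_i\ge0,\ \sum t_iv_i=v\Big\}.$$

By (i), $p(v)<+\infty$ and $-v=\sum s_iv_i$ for some $s_i\ge0$. Applying (ii) to the coefficients $t_i+s_i$, normalized if they are not all zero, gives $p(v)\ge-\sum s_ir_i$. Thus $p$ is real valued. It is sublinear, since representations can be added and scaled. The Hahn–Banach theorem gives a linear form $\ell\le p$, and $p(v_i)\le r_i$. □

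## 3. The abstract result

### 3.1. The duality principle

**Theorem 3.1.** [Attouch–Théra] *Let $X,Y$ be linear spaces, let $A,B:X\rightrightarrows Y$ be arbitrary operators and let $f\in Y$. Consider the inclusions*

$$Ax+Bx\ni f, \tag{3.1}$$

$$A^{-1}y-B^{-1}(f-y)\ni0, \tag{3.2}$$

$$y+BA^{-1}y\ni f. \tag{3.3}$$

(a) *For each solution $x$ of (3.1), the set $Ax$ contains a solution of (3.2). For each solution $y$ of (3.2), the set $A^{-1}y$ contains a solution of (3.1).*

(b) *The inclusions (3.2) and (3.3) have the same solutions.*

**Proof.** Let $S=\{(x,y)\mid y\in Ax,\ f-y\in Bx\}$. By definition, (3.1) says that $(x,y)\in S$ for some $y$, while each of (3.2) and (3.3) says that $(x,y)\in S$ for some $x$. Since $S\subset\operatorname{graph}A$, both assertions follow. □

### 3.2. The maximal monotone case

For maximal monotone operators, the two memberships defining $S$ can be tested together. The observation behind this is Fitzpatrick's [7].

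**Lemma 3.2.** *Let $X$ be a real Banach space and let $A,B:X\rightrightarrows X^*$ be maximal monotone. Suppose that $x\in X$ and $y_1,y_2\in X^*$ satisfy*

$$\langle a-x,a^*-y_1\rangle+\langle b-x,b^*-y_2\rangle\ge0$$

*for all $(a,a^*)\in\operatorname{graph}A$ and $(b,b^*)\in\operatorname{graph}B$. Then $y_1\in Ax$ and $y_2\in Bx$.*

**Proof.** The infimum of the first term over $\operatorname{graph}A$ is $0$ if $y_1\in Ax$. Otherwise it lies in $[-\infty,0)$, by maximality. The same holds for the second term and $B$. The two infima have a nonnegative sum, so both are $0$. □

## 4. Applications

### 4.1. The sum theorem in finite dimensions

The following statement contains [2, Theorem 4.5]. The hypothesis on the closures of the domains is not needed.

**Theorem 4.1.** *Let $A,B:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone operators satisfying* (CQ). *Then $I+A+B$ is surjective and $A+B$ is maximal monotone.*

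**Proof.** We first solve $x+Ax+Bx\ni f$. Replacing $B$ by $B-f$, we may assume $f=0$.

To each choice of $(a,a^*)\in\operatorname{graph}A$, $(b,b^*)\in\operatorname{graph}B$ and $w\in\mathbb R^n$, attach

$$v=(a-b,\ a^*+b^*-a+2w)\in L\times\mathbb R^n,\qquad r=\langle a,a^*\rangle+\langle b,b^*\rangle+|w|^2 .$$

We check the hypotheses of Lemma 2.2 with $V=L\times\mathbb R^n$.

(i) Let $(d,e)\in V$, and fix $a_0\in D(A)$ and $b_0\in D(B)$. By (CQ), $d-(a_0-b_0)$ lies in $L$, so it is the first component of a nonnegative combination of vectors $v$. Add one more vector $v$, built on $a_0$ and $b_0$, and choose its $w$ so that the total is $(d,e)$.

(ii) If $\bar v=0$, then $\bar b=\bar a$ and $\bar a^*+\bar b^*=\bar a-2\bar w$. Lemma 2.1, applied to $A$, $B$ and $I$, gives

$$\bar r\ \ge\ \langle\bar a,\bar a^*+\bar b^*\rangle+|\bar w|^2=|\bar a-\bar w|^2\ \ge\ 0 .$$

Hence some linear form $\ell(d,e)=\langle d,y\rangle+\langle x,e\rangle$ satisfies $\ell(v)\le r$ for the whole family. Taking $w=x$ and expanding, we obtain

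$$0\le r-\ell(v)=\langle a-x,\ a^*-(y-x)\rangle+\langle b-x,\ b^*+y\rangle$$

for all points of the two graphs. By Lemma 3.2, $y-x\in Ax$ and $-y\in Bx$. Thus $x+Ax+Bx\ni0$.

Now let $(u,u^*)$ be monotonically related to $A+B$. By surjectivity, $u+u^*=x+x^*$ for some $(x,x^*)\in\operatorname{graph}(A+B)$. Then

$$0\le\langle x-u,x^*-u^*\rangle=-|x-u|^2,$$

so $(u,u^*)=(x,x^*)\in\operatorname{graph}(A+B)$. □

**Remark 4.2.** The coefficients $(x,y)$ of $\ell$ form a point of the set $S$ of section 3.1 for the pair $(I+A,B)$. The primal and dual solutions are thus obtained together. The case $B=0$ is Minty's theorem in $\mathbb R^n$.

### 4.2. The sum theorem in reflexive spaces

In infinite dimensions the form $\ell$ must be continuous. We obtain this by allowing countable means and using the series argument from Banach's open mapping theorem.

**Lemma 4.3.** *In Lemma 2.2, let $V$ be a Banach space and fix numbers $N_i\ge\max\{1,\|v_i\|,|r_i|\}$. Assume* (i), *and assume* (ii) *for all weights, finitely supported or not, such that $\sum t_iN_i<\infty$. Then $\ell$ can be chosen continuous.*

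**Proof.** Define $p$ using all coefficients $t_i\ge0$ with $\sum t_iN_i<\infty$. The series involved converge absolutely. As before, $p$ is real valued and sublinear, and there is a linear form $\ell\le p$, which satisfies $\ell(v_i)\le r_i$.

Let $K$ be the set of finite sums $\sum t_iv_i$ with $t_i\ge0$ and $\sum t_iN_i\le1$. It is convex, and it is absorbing by (i). By Baire's theorem, applied to the multiples of $\overline K\cap(-\overline K)$, the set $\overline K$ contains a closed ball of radius $\delta>0$ about $0$. Given $\|v\|\le\delta$, we can therefore choose $u_0,u_1,\ldots\in K$ successively so that

$$\Big\|v-\sum_{k<m}2^{-k}u_k\Big\|\le2^{-m}\delta\qquad(m\ge1).$$

Collecting coefficients gives $v=\sum t_iv_i$ with $\sum t_iN_i\le2$. Hence $\ell(v)\le p(v)\le2$ on this ball, and $\ell$ is continuous. □

**Theorem 4.4.** [cf. 1, 12, 14] *Let $X$ be a real reflexive Banach space and let $A,B:X\rightrightarrows X^*$ be maximal monotone operators satisfying* (CQ). *Then $A+B$ is maximal monotone.*

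As in [13, 14], the square will be replaced by the nonnegative quantity $\frac12\|x\|^2+\frac12\|x^*\|^2+\langle x,x^*\rangle$.

**Proof.** Let $(u,u^*)$ be monotonically related to $A+B$. Replacing $A$ by $A(u+\cdot)$ and $B$ by $B(u+\cdot)-u^*$ leaves $L$ unchanged, so we may assume $(u,u^*)=(0,0)$.

Give $V=L\times X\times X^*$ the maximum norm. To $(a,a^*)\in\operatorname{graph}A$, $(b,b^*)\in\operatorname{graph}B$ and $(w,w^*)\in X\times X^*$, attach

$$
\begin{aligned}
v&=(a-b,\ a-w,\ a^*+b^*+w^*),\\
r&=\langle a,a^*\rangle+\langle b,b^*\rangle+\tfrac12\|w\|^2+\tfrac12\|w^*\|^2,\\
N&=\big(1+\|a\|+\|a^*\|+\|b\|+\|b^*\|+\|w\|+\|w^*\|\big)^2 .
\end{aligned}
$$

Condition (i) holds as in Theorem 4.1, because $w$ and $w^*$ are free.

For (ii), take weights with $\sum t_iN_i<\infty$. All the means converge absolutely, as does the double series in the proof of Lemma 2.1, so that lemma still applies. If $\bar v=0$, then $\bar a=\bar b=\bar w$ and $\bar a^*+\bar b^*=-\bar w^*$. Lemma 2.1 and Jensen's inequality give

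$$\bar r\ \ge\ -\langle\bar w,\bar w^*\rangle+\tfrac12\|\bar w\|^2+\tfrac12\|\bar w^*\|^2\ \ge\ 0 .$$

Lemma 4.3 now provides a continuous $\ell$ with $\ell(v)\le r$. Extending its first component from $L$ to $X$, and using reflexivity for the third, we can write

$$\ell(d,e,e^*)=\langle d,y\rangle+\langle e,z\rangle+\langle x,e^*\rangle,\qquad x\in X,\quad y,z\in X^*.$$

Take the infimum over $w$ and $w^*$ in $r-\ell(v)\ge0$. After rearranging, we obtain

$$\langle a-x,a^*-y-z\rangle+\langle b-x,b^*+y\rangle\ \ge\ \tfrac12\|x\|^2+\tfrac12\|z\|^2+\langle x,z\rangle\ \ge\ 0 \tag{4.1}$$

for all points of the two graphs. By Lemma 3.2, $y+z\in Ax$ and $-y\in Bx$. Thus $z\in(A+B)x$, and $\langle x,z\rangle\ge0$ because $(0,0)$ is monotonically related to $A+B$. Taking $a=b=x$ in (4.1) now forces $x=0$ and $z=0$. Hence $(0,0)\in\operatorname{graph}(A+B)$. □

**Remark 4.5.** Reflexivity is used only to place $x$ in $X$ rather than in $X^{**}$. The recent preprints of Yang [16] and Boţ [5] give counterexamples to the sum theorem on $c_0$, even under Rockafellar's interiority condition.

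## References

[1] H. Attouch, H. Riahi and M. Théra: Somme ponctuelle d'opérateurs maximaux monotones, Serdica Math. J. 22 (1996).

[2] H. Attouch and M. Théra: A general duality principle for the sum of two operators, J. Convex Anal. 3 (1996) 1–24.

[3] H. H. Bauschke, R. I. Boţ, W. L. Hare and W. M. Moursi: Attouch–Théra duality revisited: paramonotonicity and operator splitting, J. Approx. Theory 164 (2012) 1065–1084; arXiv:1110.4877.

[4] J. M. Borwein: Maximality of sums of two maximal monotone operators, Proc. Amer. Math. Soc. 134 (2006) 2951–2955.

[5] R. I. Boţ: Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906 (2026).

[6] J. Eckstein and B. F. Svaiter: A family of projective splitting methods for the sum of two maximal monotone operators, Math. Program. 111 (2008) 173–199.

[7] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

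[8] S. Mazur and W. Orlicz: Sur les espaces métriques linéaires II, Studia Math. 13 (1953) 137–179.

[9] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[10] U. Mosco: Dual variational inequalities, J. Math. Anal. Appl. 40 (1972) 202–206.

[11] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

[12] S. Simons: Sum theorems for monotone operators and convex functions, Trans. Amer. Math. Soc. 350 (1998) 2953–2972.

[13] S. Simons: Minimax and Monotonicity, Lecture Notes in Math. 1693, Springer, 1998.

[14] S. Simons and C. Zălinescu: Fenchel duality, Fitzpatrick functions and maximal monotonicity, J. Nonlinear Convex Anal. 6 (2005) 1–22.

[15] M. D. Voisei: The sum theorem for maximal monotone operators in reflexive Banach spaces revisited, arXiv:1912.06247 (2019).

[16] W. Yang: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).
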